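# High Breakdown and Minimax Estimation of Uniform Association in Large Contingency Tables

Claude

*Autonomous unpublished manuscript*

Outliers in half of one row can break down any equivariant fit of a loglinear model with row effects, so the breakdown point of the full parameter vector tends to zero as a table grows. This article shows that uniform association parameters escape this limit. Consider a hierarchical model augmented by uniform association terms, with a fixed number of variables whose numbers of categories all grow. The best equivariant breakdown point of a nonzero linear parameter tends to 1/2 if the parameter is a combination of the uniform association coefficients, and to zero otherwise. The limit 1/2 is attained in polynomial time. The best possible accuracy is also determined. Suppose that an $r\times c$ table, $r\le c$, has equally spaced scores in $(0,1]$ and independent Poisson counts with means at least $\lambda\ge1$, and that a proportion $\varepsilon\le 1/2-Cr^{-1/2}$ of its cells is then replaced arbitrarily. The minimax error for the uniform association parameter has order

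$$\frac{\varepsilon+(rc)^{-1/2}}{\sqrt{\lambda}\,(1-2\varepsilon)^2},$$

and it is attained by a polynomial time estimator that uses $\lambda$ but not $\varepsilon$.

**Key Words:** Breakdown point; Convex relaxation; Loglinear model; Nuisance parameters; Szemerédi–Trotter theorem.

## 1. INTRODUCTION

A table with ordered categories is usually analyzed in order to measure association. In the uniform association model of Goodman (1979) a single parameter $\gamma$ does this, and the row and column effects are nuisance parameters. When some cells are outlying, the analyst needs to know how many of them an estimate of $\gamma$ can withstand, how much accuracy they cost, and whether a resistant estimate can be computed.

Shane and Simonoff (2001) adapted least median of squares (LMS) and least trimmed squares (LTS) to loglinear models. Building on Mili and Coakley (1996), they showed that an equivariant estimator of the parameter vector in an $r\times c$ table, $r\le c$, is broken down by $\lfloor(r+1)/2\rfloor$ outliers, a proportion of about $1/(2c)$. They described this as a curse of dimensionality. Their estimates were approximated by elemental subsets, and they left convergence rates and more efficient algorithms as open problems. Hubert (1997) studied the breakdown of the $L_1$ estimator in these tables, and Terbeck and Davies (1998) characterized the unconditionally identifiable outlier patterns in a two-way layout. These results also concern the entire fit.

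Müller (1995, 1997) expressed the maximal breakdown point for part of a regression parameter through a combinatorial property of the design. Her formula does not provide error rates or an efficient algorithm. Bramati and Croux (2007) gave robust estimators of slopes in panels with one set of fixed effects. Welz (2024) and Welz, Mair, and Alfons (2024) developed robust estimators for categorical data, including polychoric correlation, in a setting where the table has fixed size and the contamination is a proportion of the respondents.

In this article it is shown that the curse does not extend to uniform association parameters. In large tables they can be estimated in polynomial time with breakdown point approaching 1/2, wherever the outliers lie, even though entire rows and columns may be lost. For two-factor association and Poisson means of at least one, the minimax error is determined up to a constant factor, from zero contamination to within $O(r^{-1/2})$ of one half.

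The estimator compares candidate values of $\gamma$ in pairs, by a game in which each side tries to fit more of the cells closely. Logged counts are reduced modulo the difference between the two candidates, and the nuisance parameters are replaced by a convex set defined through Fourier coefficients. The main step is to prove that this relaxation gives a wrong candidate almost no additional cells.

Several ingredients come from earlier work. Estimation by pairwise tests is due to Le Cam (1973) and Birgé (2006). Kotze and Hawkins (1984) used $2\times2$ subtables to find outliers, and Graham (2017) used conditioning on small subconfigurations to remove fixed effects. Fourier relaxations over groups appear in Bandeira, Chen, Lederman, and Singer (2020), and Karmalkar, Klivans, and Kothari (2019) used anticoncentration bounds that survive convex relaxation. The continuous analogues of the bounds needed here are the sublevel set estimates of Carbery, Christ, and Wright (1999). The lower bound follows the two-point principle of Donoho and Liu (1988).

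The next section defines the estimators and states the results. Section 3 treats computation, Section 4 gives examples, and Section 5 lists the limitations. All proofs are in the appendix.

## 2. ESTIMATORS OF UNIFORM ASSOCIATION

### 2.1 DEFINITIONS

Consider a $D$-dimensional table with $d$ cells $x=(x_1,\ldots,x_D)$, where $1\le x_i\le r_i$ and $r_i\ge2$. The counts are $n_x$, their total is $N$, and the expected counts are $e_x$. Put $y_x=\ln n_x$ if $n_x>0$, and $y_x=0$ otherwise. The average of a table $A$ over its cells is written $\langle A\rangle$, and products of tables are taken cell by cell.

Fix a set $J$ of $s\ge2$ variables, and let

$$z_x=z^J_x=\prod_{i\in J}\frac{x_i}{r_i},\qquad r=\min_{i\in J}r_i,\qquad \kappa=\begin{cases}1/2,&s=2,\\ 2^{-s-1},&s\ge3.\end{cases}$$

Let $\mathcal A$ be the space of real tables $\sum_{i\in J}f_i$ in which $f_i$ does not depend on $x_i$. The model is

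$$\ln e_x=g_x+\gamma z_x,\qquad g\in\mathcal A.\tag{2.1}$$

Thus every term that does not involve all of $J$ is unrestricted. For $D=s=2$ this is the uniform association model with scores scaled to $(0,1]$. When $m$ cells may be outliers we write $\varepsilon=m/d$ and $\eta=1-2\varepsilon$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $s$ and may change between occurrences.

A *layer* is the set of cells with given values of the variables outside $J$. A *box* consists of $2^s$ cells in one layer, obtained by choosing two categories of each variable in $J$. Give a cell of the box the sign $w_x=1$ if it uses an even number of the lower categories, and $w_x=-1$ otherwise. Over a box, $\sum w_xg_x=0$ for all $g\in\mathcal A$, and $a=\sum w_xz_x\in(0,1]$ is the product of the scaled side lengths. The *slope* of the box is $a^{-1}\sum w_xy_x$.

**Relaxed fits.** Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t)$, and let $|t|_\circ$ be the distance from $t$ to the nearest integer. Choose a layer uniformly, and then two independent uniform cells $x^0,x^1$ in it. For $\omega\in\{0,1\}^J$ let $x^\omega$ be the cell of that layer with coordinates $x_i^{\omega_i}$, $i\in J$. The box norm of a complex table is defined by

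$$\|A\|_\square^{2^s}=E\prod_{\omega}A^{(\omega)}_{x^\omega},$$

where $A^{(\omega)}$ is $A$ or its conjugate according as $\sum\omega_i$ is even or odd. This is a norm, and $|\langle A\rangle|\le\|A\|_\square$. For one layer see Green and Tao (2010, appendix B); the general case follows from the inequalities of Minkowski and Jensen.

For $s\ge3$ put $\|A\|=\|A\|_\square$. For $s=2$ each layer is a matrix, and $\|A\|$ is the average over layers of its largest singular value divided by the square root of its number of entries.

Let $M=sr$. Consider families $\mu=(\mu_x)$ of probability distributions on $\{0,1/M,\ldots,(M-1)/M\}$, and write $\hat\mu_x(k)=\sum_t\mu_x(t)\chi(kt)$. The set of *relaxed fits* is

$$\mathcal K=\bigl\{\mu:\ |\langle A\,\hat\mu(k)\rangle|\le\|A\|\ \text{ for all complex tables }A\text{ and integers }0<|k|\le r/2\bigr\}.\tag{2.2}$$

It is compact and convex, and it does not depend on the data.

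**The tournament estimator.** Given $\theta\ne\theta'$, put $L=|\theta-\theta'|$ and

$$\rho_x(t)=\left|\frac{y_x-\theta z_x}{L}-t\right|_\circ,\qquad \rho'_x(t)=\left|\frac{y_x-\theta' z_x}{L}-t\right|_\circ .$$

In each cell the side with the smaller residual wins one point. The value of this game is

$$V(\theta,\theta')=\max_{\mu\in\mathcal K}\min_{\nu\in\mathcal K}\ \frac1d\sum_x\sum_{t,t'}\mu_x(t)\nu_x(t')\,\operatorname{sign}\{\rho'_x(t')-\rho_x(t)\}.\tag{2.3}$$

By the minimax theorem, $V(\theta',\theta)=-V(\theta,\theta')$. Evaluate $V$ to within $1/r$ by a fixed rule when $\theta>\theta'$, and use the negative of that number for the reversed pair. Say that $\theta$ *beats* $\theta'$ if the computed value is positive. Two values cannot beat each other.

The *candidates* are the slopes of all boxes. The *radius* of a candidate is its largest distance from a candidate that it does not beat, itself included. Select the candidate of least radius, taking the smallest in case of ties. The estimator $\tilde\gamma$ applies this selection to the residuals from the least squares fit of (2.1) to $y$, and then adds back the least squares estimate of $\gamma$. This preliminary step serves only to make the estimator exactly equivariant. Neither $\varepsilon$ nor a scale estimate is required.

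**The refined estimator.** Suppose that the counts are independent Poisson variables with means at least $\lambda\ge1$. Let $\mathbf n$ be the vector of counts in a box, $\mathbf w$ its vector of signs, and $X$ the count in the cell that uses all the upper categories. Condition on the line $\mathbf n+\mathbb Z\mathbf w$; for $s=2$ this means conditioning on the margins of the box. Under (2.1) the conditional probabilities are proportional to

$$\exp(\gamma aX)\Big/\prod_{x\in\text{box}}n_x!\,.\tag{2.4}$$

Let $X'$ be a new draw from (2.4) on the observed line, with $\theta$ in place of $\gamma$. Define

$$\psi(\theta)=P(X'<X\mid\mathbf n)-P(X'>X\mid\mathbf n),$$

and let $S(\theta)$ be the average of $\psi(\theta)$ over all boxes. Since (2.4) has monotone likelihood ratio, $S$ is nonincreasing.

Start from the interval $\tilde\gamma\pm C_*\lambda^{-1/2}$, where the constant $C_*$ is given in the proof of Theorem 4. The logarithms used in $\tilde\gamma$ may be rounded to within $\lambda^{-1/2}$. Evaluate $S$ at the midpoint to within $1/d$. Keep the right half of the interval if the result is positive, and the left half otherwise. Repeat until the length is at most $(\lambda d)^{-1/2}$. The final midpoint is $\hat\gamma$.

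### 2.2 PROPERTIES OF THE ESTIMATORS

A *linear parameter* is a nonzero linear function $\phi$ on the space of tables $\ln\mathbf e$ allowed by a model. Following Shane and Simonoff (2001), an estimator of $\phi$ is *log scale regression equivariant* (LSRE) if multiplying a positive table by $\exp(f_x)$, for $f$ in that space, adds $\phi(f)$ to the estimate. Entries need not be integers in this definition.

**Lemma 1.** *The estimator $\tilde\gamma$ is LSRE under (2.1).*

**Lemma 2.** *The norm $\|\cdot\|$ has the following properties.*

*(a) $|\langle A\rangle|\le\|A\|$, and $\|A\chi(g)\|=\|A\|$ for all $g\in\mathcal A$.*

*(b) $\|\chi(kz)\|\le2|k|^{-\kappa}$ for integers $0<|k|\le r/2$.*

*(c) If the $W_x$ are independent complex variables with mean zero, $|W_x|\le1$ and $E|W_x|\le p$, then $E\|W\|\le Cp^{1/2^s}r^{-\kappa}$.*

The next lemma is the main step. It says that no relaxed fit can follow $\pm z$ closely on many cells, even when the tolerance varies randomly from cell to cell.

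**Lemma 3.** *Let the $\ell_x$ be independent nonnegative integer variables with $P(\ell_x=\ell)\le4^{1-\ell}$. For $\delta>0$ put $T_\ell=2^\ell\delta+1/r$ and*

$$\Phi=\sup\ \frac1d\sum_x\nu_x\{t:\ |g_x\pm z_x-t|_\circ\le T_{\ell_x}\},$$

*where the supremum is over $\nu\in\mathcal K$, $g\in\mathcal A$, and a sign common to all cells. Then $\Phi\le C(\delta^\kappa+r^{-\kappa})$ with probability at least $1-\exp(-2r)$.*

**Lemma 4.** *There is a constant $c_0>0$, depending only on $s$, with the following property. For independent Poisson counts satisfying (2.1) with all means at least $\lambda\ge1$, and for $0<\delta\le\lambda^{-1/2}$,*

$$ES(\gamma-\delta)\ge c_0\delta\sqrt\lambda,\qquad ES(\gamma+\delta)\le-c_0\delta\sqrt\lambda .$$

### 2.3 BREAKDOWN POINTS

The *breakdown point* of an estimator of a single parameter, at a given positive table, is the smallest $m/d$ such that replacing $m$ entries can make the estimate arbitrarily large in absolute value. The statements below hold at every positive table.

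The first theorem ignores computation and allows general scores. Consider the two-way model $\ln e_{ij}=\alpha_i+\beta_j+\gamma u_iv_j$, with distinct row scores $u_1,\ldots,u_r$ and distinct column scores $v_1,\ldots,v_c$. Let $G_\gamma$ be the largest number of cells on which $u_iv_j$ agrees with a table of the form $\alpha_i+\beta_j$.

**Theorem 1.** *In this model the maximal breakdown point of an LSRE estimator of $\gamma$ is*

$$\frac{\lfloor(d-G_\gamma+1)/2\rfloor}{d}\ \ge\ \frac12-\frac{5}{4d^{1/3}}-\frac1{2r}-\frac1{2c}.$$

*It is attained by the unweighted LMS and LTS fits to the logged counts that retain $h=\lfloor(d+G_\gamma+1)/2\rfloor$ cells. For $r=c$ there are scores for which it is at most $1/2-C^{-1}d^{-1/3}$.*

The formula in terms of $G_\gamma$ is of the kind given by Müller (1995). What is added here is that $G_\gamma$ counts incidences between points and lines, and is therefore of smaller order than $d$. The next theorem obtains the limit 1/2, with an error bound, for the computable estimator $\tilde\gamma$.

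**Theorem 2.** *There is a constant $C$ such that the following holds whenever $\eta\ge Cr^{-\kappa}$. Let the $\xi_x$ be independent nonnegative variables with $E\xi_x^2\le\sigma^2$, where $\sigma>0$. With probability at least $1-2\exp(-2r)$,*

$$|\tilde\gamma(y)-\gamma|\le C\sigma\eta^{-1/\kappa}$$

*simultaneously for all real tables $y$, all $\gamma$ and all $g\in\mathcal A$ such that*

$$|y_x-g_x-\gamma z_x|\le\xi_x\quad\text{in all but at most }m\text{ cells}.\tag{2.5}$$

*In particular, the breakdown point of $\tilde\gamma$ is at least $1/2-Cr^{-\kappa}$.*

Now consider a model with several association terms,

$$\ln e_x=f_x+\sum_{J\in\mathcal J}\gamma_Jz^J_x.\tag{2.6}$$

Here $f$ ranges over an ordinary hierarchical loglinear model that includes all main effects, and no $J\in\mathcal J$ is contained in a term of that model.

**Theorem 3.** *In (2.6) let $r$ be the smallest dimension of the table, and let $\phi$ be a linear parameter.*

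*(a) If $\phi$ is a linear combination of the $\gamma_J$, it has an LSRE estimator with breakdown point at least $1/2-Cr^{-1/2^{D+1}}$, where $C$ depends only on $D$. For fixed $D$ this estimator is computable from a rational table $y$ in polynomial time.*

*(b) Otherwise every LSRE estimator of $\phi$ has breakdown point at most $1/r$.*

*No LSRE estimator of a linear parameter has breakdown point above $\lceil d/2\rceil/d$.*

### 2.4 MINIMAX ERROR

Suppose that independent Poisson counts are drawn under (2.1), with all means at least $\lambda\ge1$. An adversary, who knows the parameters and the counts and may randomize, then replaces at most $m$ counts by arbitrary nonnegative integers. Let $\mathcal R$ be the infimum of the numbers $b$ for which some estimator is within $b$ of $\gamma$ with probability at least $7/8$, for all such means and all adversaries. That estimator may use $\lambda$ and $m$, and unlimited computation.

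**Theorem 4.** *There is a constant $C$ such that, whenever $\lambda\ge1$ and $\eta\ge Cr^{-\kappa}$,*

$$\frac{\varepsilon+d^{-1/2}}{C\sqrt\lambda\,\eta^{2}}\ \le\ \mathcal R\ \le\ C\,\frac{\varepsilon+d^{-1/2}}{\sqrt\lambda\,\eta^{1/\kappa}}.$$

*The upper bound is attained by $\hat\gamma$. More precisely, for each $\tau\ge1$,*

$$|\hat\gamma-\gamma|\le C\,\frac{\varepsilon+\tau d^{-1/2}}{\sqrt\lambda\,\eta^{1/\kappa}}\tag{2.7}$$

*with probability at least $1-2\exp(-\tau^2)-2\exp(-2r)$.*

For $s=2$ we have $1/\kappa=2$, so the bounds agree over the whole stated range, in tables of any dimension. For $s\ge3$ they agree when $\varepsilon$ is bounded away from 1/2.

If the expected counts are all of order $\lambda$, the uncontaminated sample size has order $\lambda d$. The usual root-$N$ rate is then retained with as many as $\sqrt d$ outliers. The theorem covers both inflated and deflated cells, and it allows many clean cells to be empty, since a cell with mean one is empty with probability .37.

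## 3. COMPUTATIONAL ISSUES

An elemental subset for the two-way model has $r+c$ cells. If a fixed proportion of the cells is outlying, the chance that $r+c$ randomly chosen cells are all clean is exponentially small. If a whole row is outlying, there is no clean nonsingular subset at all.

Boxes avoid this difficulty, because one clean box supplies a useful candidate. Taking the median of the box slopes is not enough, however. Scattered outliers affect half of the $2\times2$ boxes once $\varepsilon$ reaches about $1-2^{-1/4}\approx.16$. The games (2.3) make it possible to select a good candidate when most boxes are contaminated.

**Theorem 5.** *For a rational table $y$, the estimator $\tilde\gamma$ can be computed in time polynomial in $d$ and the binary length of $y$. The estimator $\hat\gamma$ can be computed in time polynomial in $d$, $N$ and the binary length of a rational $\lambda$.*

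Neither algorithm depends on $\varepsilon$, so the running time bounds do not deteriorate as the contamination approaches one half.

## 4. EXAMPLES

### 4.1 SMALL TWO-WAY TABLES

The cells counted by $G_\gamma$ contain no $2\times2$ box. If $k_i$ of them lie in row $i$, then $\sum_i\binom{k_i}2\le\binom c2$. Hence $G_\gamma\le12$ in a $5\times5$ table and $G_\gamma\le25$ in an $8\times8$ table, the two sizes simulated by Shane and Simonoff (2001). Three and four outliers, respectively, can break down any LSRE estimate of the full parameter vector. With $h$ chosen as in Theorem 1, at least 7 and 20 are needed to break down the LTS estimate of $\gamma$.

### 4.2 PARTIAL ASSOCIATION

In an $r\times r\times r$ table, suppose that the first two variables have a common uniform association at each level of the third, and that their interactions with the third are unrestricted. This is (2.1) with $J=\{1,2\}$. Changing the $r$ cells with given values of $x_1$ and $x_3$, a proportion $r^{-2}$ of the table, breaks down any LSRE estimate of the full vector. The estimator $\tilde\gamma$ has breakdown point $1/2-O(r^{-1/2})$.

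### 4.3 NEARLY HALF OF THE CELLS

The exponent 2 in Theorem 4 has a simple explanation. The two-way table $\Gamma(u_i-v_j)^2/2$ has association parameter $-\Gamma$. With equally spaced scores it stays within the noise level $\lambda^{-1/2}$ of zero on a diagonal band, which for large $\Gamma$ holds a proportion of order $(\Gamma\sqrt\lambda)^{-1/2}$ of the cells. An adversary can divide the other cells equally between this table and the zero table. The two then cannot be distinguished when the width of the band is a suitable multiple of $\eta$, that is, when $\Gamma$ has order $\lambda^{-1/2}\eta^{-2}$.

## 5. CONCLUSION

In large tables following (2.6), the vanishing breakdown point is caused by the parameters attached to individual categories. The uniform association parameters can be protected against nearly half of the cells in polynomial time. For two-factor association with Poisson means of at least one, this can be done with the best possible order of error.

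The results have several limitations. The constants in Theorems 2–4 are large, and the algorithm is not proposed as a practical implementation. The computable estimators are analyzed only for equally spaced scores. For $s\ge3$ the correct power of $\eta$ is not determined. Theorem 4 does not cover $\lambda<1$ or $\eta<Cr^{-\kappa}$. Finally, the rates obtained are those of the new estimators; the convergence rates of LMS and LTS themselves are not addressed.

## APPENDIX

We use McDiarmid's (1989) inequality in the following form. Suppose that a function of $d$ independent variables changes by at most $B/d$ when one variable changes. Then it exceeds its mean by $u$ with probability at most $\exp(-2du^2/B^2)$, and the same bound holds for the lower tail. Label the variables so that $1,2\in J$ and $r_1\le r_2$.

**Proof of Lemma 1:** Adding $g+\theta z$ to $y$ leaves the least squares residuals unchanged and adds $\theta$ to the least squares estimate of $\gamma$. □

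**Proof of Lemma 2:** First let $s=2$, so that $r=r_1$. It suffices to treat one layer. The first claim in (a) follows by applying the matrix to constant vectors. The second holds because multiplication by $\chi(g)$ multiplies the matrix on each side by a diagonal unitary matrix.

For (b), take $k>0$; negative $k$ follows by conjugation. The large sieve inequality (Montgomery and Vaughan 1973) states that if points $t_i$ are at mutual distance at least $\Delta$ modulo one, then

$$\sum_i\Bigl|\sum_{j=1}^{r_2}b_j\chi(jt_i)\Bigr|^2\le(r_2+\Delta^{-1})\sum_j|b_j|^2 .$$

The points $t_i=ki/(r_1r_2)$, $1\le i\le r_1$, satisfy the condition with $\Delta=k/(r_1r_2)$, since $k\le r_2$. Therefore $\|\chi(kz)\|^2\le1/r_1+1/k\le2/k$.

For (c), we may assume $p\le1$. Latała (2005) showed that the expected largest singular value of a real matrix with independent centered entries is at most an absolute constant times

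$$\max_i\Bigl(\sum_jEW_{ij}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_iEW_{ij}^2\Bigr)^{1/2}+\Bigl(\sum_{i,j}EW_{ij}^4\Bigr)^{1/4}.$$

For the real and imaginary parts of $W$ this expression is at most $3p^{1/4}\sqrt{r_2}$. Division by $\sqrt{r_1r_2}$ gives (c).

Now let $s\ge3$. The first claim in (a) was noted in Section 2.1. The second holds because the alternating sum of $g$ over the cells $x^\omega$ is zero.

For (b), take $k>0$ and put $Q=\prod_{i\in J\setminus\{1\}}(x_i^0-x_i^1)/r_i$. Since $|kQ/r_1|\le1/2$, summing a geometric series gives

$$\|\chi(kz)\|^{2^s}=E\Bigl|\frac1{r_1}\sum_{j=1}^{r_1}\chi(kQj/r_1)\Bigr|^2\le E\min\{1,(2k|Q|)^{-2}\}\le E\min\{1,(k|Q|)^{-1/2}\}.$$

Each difference $x_i^0-x_i^1$ takes any given value with probability at most $1/r_i$. Hence $P(Q=0)\le(s-1)/r$, and

$$E\bigl[|Q|^{-1/2};Q\ne0\bigr]\le\prod_{i\in J\setminus\{1\}}\frac2{r_i}\sum_{j=1}^{r_i}(r_i/j)^{1/2}\le4^{s-1}.$$

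Thus $\|\chi(kz)\|^{2^s}\le4^sk^{-1/2}$, which implies (b).

For (c), the product defining $\|W\|^{2^s}$ has mean zero when its $2^s$ cells are distinct. They fail to be distinct with probability at most $s/r$, and then the expected modulus of the product is at most $p$. So $E\|W\|^{2^s}\le sp/r$, and Jensen's inequality completes the proof. □

**Proof of Lemma 3:** For an integer $q\ge1$ consider the Fejér kernel

$$\varphi_q(t)=\Bigl(\frac{\sin\pi qt}{q\sin\pi t}\Bigr)^2=\sum_{|k|<q}b_{qk}\chi(kt),\qquad b_{qk}=\frac{q-|k|}{q^2}.$$

Its coefficients sum to one and are at most $1/q$. It is nonnegative, and it is at least $4/\pi^2>1/3$ when $|t|_\circ\le1/(2q)$.

Put $q_\ell=\max\{1,\lfloor1/(2T_\ell)\rfloor\}$, so that $1/(4T_\ell)\le q_\ell\le r/2$. The indicator of $|t|_\circ\le T_\ell$ is at most $3\varphi_{q_\ell}(t)$. This includes the case $q_\ell=1$, in which the kernel is identically one.

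Fix $\nu$, $g$ and the sign, and define the nonnegative table

$$F^\ell_x=\sum_t\nu_x(t)\,\varphi_{q_\ell}(g_x\pm z_x-t).$$

Expand the kernel, apply (2.2) to each nonzero frequency, and use Lemma 2(a). Since $b_{qk}=b_{q,-k}$, every table $W$ satisfies

$$|\langle WF^\ell\rangle|\le\sum_{|k|<q_\ell}b_{q_\ell k}\,\|W\chi(kz)\|.\tag{A.1}$$

The right side does not depend on $\nu$, $g$ or the sign. Taking $W=1$ and using Lemma 2(b),

$$\langle F^\ell\rangle\le\frac1{q_\ell}\Bigl(1+4\sum_{k=1}^{q_\ell-1}k^{-\kappa}\Bigr)\le9q_\ell^{-\kappa}\le18\,(2^{\ell\kappa}\delta^\kappa+r^{-\kappa}).$$

Let $W^\ell_x=1\{\ell_x=\ell\}-P(\ell_x=\ell)$. Then $1\{\ell_x=\ell\}\le4^{1-\ell}+W_x^\ell$, and (A.1) gives

$$\Phi\le54\sum_{\ell\ge0}4^{1-\ell}(2^{\ell\kappa}\delta^\kappa+r^{-\kappa})+3\sum_{\ell\ge0}\sum_{|k|<q_\ell}b_{q_\ell k}\|W^\ell\chi(kz)\|.$$

Lemma 2(c) applies to $W^\ell\chi(kz)$ with $p=2\cdot4^{1-\ell}$. After taking expectations both series converge geometrically, so $E\Phi\le C(\delta^\kappa+r^{-\kappa})$.

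Changing one $\ell_x$ changes $\Phi$ by at most $1/d$. McDiarmid's inequality with $u=r^{-1/2}\le r^{-\kappa}$ finishes the proof, since $d\ge r^2$. □

**Proof of Lemma 4:** Fix a box, and draw $X'$ with $\theta=\gamma-\delta$. Given the line $\mathbf n+\mathbb Z\mathbf w$, the variables $X$ and $X'$ are independent. By (2.4), the conditional probabilities of $(X,X')=(k,k')$ and $(X,X')=(k',k)$ have ratio $\exp\{\delta a(k-k')\}$. Pairing these outcomes gives

$$E\psi(\gamma-\delta)=E\tanh(\delta a|X-X'|/2).\tag{A.2}$$

Put $j=\lfloor\sqrt\lambda\rfloor\ge\sqrt\lambda/2$. The largest probability of a Poisson distribution with mean $e_x$ is at most $.43e_x^{-1/2}$ (Barbour, Holst, and Janson 1992, proposition A.2.7). By unimodality, that largest probability equals the total variation distance between the distribution and its shift by one. The distance to its shift by $\pm j$ is therefore at most 1/2. If $p(\mathbf n)$ is the joint probability function of the counts in the box, extended by zero to all integer vectors, it follows that

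$$\sum_{\mathbf n}\min\{p(\mathbf n),p(\mathbf n+j\mathbf w)\}\ge2^{-2^s}.$$

Generate $X'$ as a function of the line and an independent uniform variable, and fix that variable. Let $B$ be the set of nonnegative $\mathbf n$ for which $|X-X'|<j/2$. If $\mathbf n\in B$, then $\mathbf n+j\mathbf w\notin B$, because the line is unchanged and $X$ increases by $j$. Hence

$$2P(\mathbf n\notin B)\ge\sum_{\mathbf n\notin B}p(\mathbf n)+\sum_{\mathbf n\in B}p(\mathbf n+j\mathbf w)\ge2^{-2^s}.$$

By (A.2), $E\psi(\gamma-\delta)\ge2^{-2^s-1}\tanh(\delta a\sqrt\lambda/8)$.

At least half of the pairs of categories of variable $i$ are at least $r_i/4$ apart. So a proportion at least $2^{-s}$ of the boxes have $a\ge4^{-s}$. Since $\tanh u\ge u/2$ on $[0,1]$, the first inequality follows. For $\theta=\gamma+\delta$, (A.2) holds with the opposite sign, and the rest of the argument is unchanged. □

**Proof of Theorem 1:** We first record the standard upper bound, for any model and any linear parameter $\phi$. Suppose that a table $f$ in the model space has $\phi(f)\ne0$ and $k$ nonzero entries. Divide these cells into two sets of size at most $\lceil k/2\rceil$. Form one contaminated table by adding $tf$ to $y$ on the first set, and another by subtracting $tf$ on the second. They differ by $tf$, so their LSRE estimates differ by $t\phi(f)$. Letting $t\to\infty$ shows that

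$$\text{the breakdown point is at most }\lceil k/2\rceil/d.\tag{A.3}$$

For $\gamma$ we may take $k=d-G_\gamma$.

Next let $m\le\lfloor(d-G_\gamma-1)/2\rfloor$. Then $d-m\ge h$ and $h-m\ge G_\gamma+1$. The LMS criterion is the $h$th smallest squared residual, and the LTS criterion is the sum of the $h$ smallest. At the zero fit, each is bounded independently of the contamination. Any minimizer therefore has $h$ uniformly bounded residuals, and so it has uniformly bounded fitted values on some $G_\gamma+1$ clean cells.

On any such set of cells $u_iv_j$ is not additive. Some linear combination of the entries in these cells therefore vanishes on additive tables and equals one on $u_iv_j$. Applied to the fitted values, it gives the estimate of $\gamma$. There are finitely many sets, so the estimate is bounded. A minimizer can be selected equivariantly by the device of Lemma 1.

Finally, $u_iv_j=\alpha_i+\beta_j$ holds exactly when the point $(v_j,\beta_j)$ lies on the line with slope $u_i$ and intercept $-\alpha_i$. The $c$ points are distinct, as are the $r$ lines. The theorem of Szemerédi and Trotter (1983), with the constant of Pach, Radoičić, Tardos, and Tóth (2006), bounds the number of incidences by $2.5(rc)^{2/3}+r+c$. This proves the displayed inequality.

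Conversely, there are $r$ points and $r$ lines with at least $C^{-1}r^{4/3}$ incidences (Matoušek 2002, section 4.2). After a generic projective transformation the points have distinct abscissas and the lines have distinct finite slopes. Taking these as the scores gives $G_\gamma\ge C^{-1}d^{2/3}$. Since also $G_\gamma\ge3$, the last assertion follows. □

**Proof of Theorem 2:** Let $\ell_x$ be the least nonnegative integer with $\xi_x\le2^{\ell_x}\sigma$. Markov's inequality gives $P(\ell_x=\ell)\le4^{1-\ell}$. Let $C_0\ge1$ be the constant in Lemma 3, and put $\delta=\{\eta/(8C_0)\}^{1/\kappa}$. By taking $C$ large in the hypothesis, we may assume that $\eta\ge8C_0r^{-\kappa}$ and that $r$ exceeds any required constant.

Lemma 3 gives $\Phi\le\eta/4$, except with probability at most $\exp(-2r)$. Also $P(\xi_x>4\sigma)\le1/16$. Hence at most $d/4$ cells have $\xi_x>4\sigma$, except with probability at most $\exp\{-2d(3/16)^2\}\le\exp(-2r)$. Assume that both conclusions hold. The rest of the argument is deterministic.

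Let $y,g,\gamma$ satisfy (2.5), and call a cell *clean* if its inequality holds. Subtracting the least squares fit changes $g$ and $\gamma$ but preserves (2.5). We may therefore ignore that step.

*There is an accurate candidate.* The set $B$ of clean cells with $\xi_x\le4\sigma$ has at least $d/4$ elements. Thus $\|1_B\|_\square\ge1/4$, which means that all the cells $x^\omega$ lie in $B$ with probability at least $4^{-2^s}$. Put $\alpha=4^{-2^s}/(4s)$. The probability that $|x_i^0-x_i^1|\le\alpha r_i$ for some $i\in J$ is at most $s(2\alpha+1/r)<4^{-2^s}$. So $B$ contains a box with $a\ge\alpha^s$. Its slope $\theta_0$ satisfies

$$|\theta_0-\gamma|\le C_1\sigma,\qquad C_1=2^{s+2}\alpha^{-s}.$$

Put $\zeta=y-g-\theta_0z$. In every clean cell, $|\zeta_x|\le(1+C_1)2^{\ell_x}\sigma$.

*This candidate beats all distant ones.* Put $L_0=2(1+C_1)\sigma/\delta$, and suppose that $L=|\theta_0-\theta'|\ge L_0$. Round each of the $s$ components of $g/L$ to the nearest multiple of $1/M$. The result is a table $g^*\in\mathcal A$ within $1/(2r)$ of $g/L$. Let $\mu_x$ be the point mass at $g_x^*$ modulo one. Then $\hat\mu(k)=\chi(kg^*)$, so $\mu\in\mathcal K$ by Lemma 2(a). In the game between $\theta_0$ and $\theta'$,

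$$\rho_x(g_x^*)\le\frac{|\zeta_x|}L+\frac1{2r},\qquad \rho'_x(t')=\Bigl|\frac{g_x}L\pm z_x+\frac{\zeta_x}L-t'\Bigr|_\circ ,$$

where the sign is that of $\theta_0-\theta'$. If $x$ is clean and $\rho'_x(t')\le\rho_x(g_x^*)$, then

$$\Bigl|\frac{g_x}L\pm z_x-t'\Bigr|_\circ\le\frac{2|\zeta_x|}L+\frac1{2r}\le T_{\ell_x}.$$

Against any $\nu\in\mathcal K$, the expected proportion of cells that $\mu$ fails to win is therefore at most $\varepsilon+\Phi$. It follows that

$$V(\theta_0,\theta')\ge1-2\varepsilon-2\Phi\ge\eta/2>1/r .$$

So $\theta_0$ beats $\theta'$, and the radius of $\theta_0$ is at most $L_0$.

*The selected candidate is accurate.* The radius of $\tilde\gamma$ is also at most $L_0$. One of $\theta_0$ and $\tilde\gamma$ does not beat the other, so they are within $L_0$ of each other. Hence

$$|\tilde\gamma-\gamma|\le L_0+C_1\sigma\le C\sigma\eta^{-1/\kappa}.$$

For the breakdown point, let $\sigma>0$ bound the absolute logged counts of the original table, and take $g=0$, $\gamma=0$ and $\xi_x=\sigma$. The two conclusions assumed above are now nonrandom and have positive probability, so they hold. The resulting bound is uniform over all replacements of $m$ cells. □

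**Proof of Theorem 3:** Write $\mathcal A_J$ for the nuisance space belonging to $J$. The hierarchical part of (2.6) lies in $\mathcal A_J$ for every $J\in\mathcal J$, and so does $z^{J'}$ whenever $J'$ does not contain $J$. Taking box contrasts in decreasing order of $|J|$ shows that the $\gamma_J$ are identifiable.

In the same order, define $\tilde\gamma_J$ by applying the tournament estimator for $J$ to

$$y-\sum_{J'\in\mathcal J,\ J'\supsetneq J}\tilde\gamma_{J'}z^{J'}.\tag{A.4}$$

Lemma 1 and induction show that these estimators are LSRE under (2.6).

If $\eta\ge Cr^{-1/2^{D+1}}$ with $C$ large enough, Theorem 2 applies to every $J$. Suppose inductively that the estimates in (A.4) are bounded uniformly over the contamination. Then (A.4) is uniformly bounded on the uncontaminated cells, and Theorem 2 with constant $\xi_x$ bounds $\tilde\gamma_J$. Linear combinations of the estimates are bounded as well. At most $2^D$ applications of Theorem 5 compute them. This proves (a).

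If $\phi$ is not a combination of the $\gamma_J$, it does not vanish on the hierarchical part of the model. That part is spanned by indicators of sets obtained by fixing the categories of one or more variables. Each such set has at most $d/r$ cells, and $\phi$ is nonzero on one of the indicators. Now (A.3) gives (b). With $k\le d$ it also gives the final assertion. □

**Proof of Theorem 4:** *Upper bound.* Consider an uncontaminated count, and put $n'_x=\max(n_x,1)$. Since $e_x\ge1$,

$$(\ln n'_x-\ln e_x)^2\le\frac{(n'_x-e_x)^2}{n'_xe_x}\le\frac{2(n_x-e_x)^2}{(n_x+1)e_x}.$$

Shifting the index in the Poisson sum gives

$$E\,\frac{(n_x-e_x)^2}{n_x+1}\le\frac{E(n_x-1-e_x)^2}{e_x}=\frac{e_x+1}{e_x}\le2 .$$

Theorem 2 therefore applies with $\xi_x=|\ln n_x'-\ln e_x|+\lambda^{-1/2}$, which allows for rounding, and $\sigma=3\lambda^{-1/2}$. With $C$ the constant of that theorem,

$$|\tilde\gamma-\gamma|\le3C\lambda^{-1/2}\eta^{-1/\kappa}\tag{A.5}$$

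except with probability at most $2\exp(-2r)$. Take $C_*=3C\,2^{1/\kappa}$. If $\varepsilon\le1/4$ and (A.5) holds, the initial interval for $\hat\gamma$ contains $\gamma$.

Every cell lies in a proportion $2^s/d$ of the boxes, and $|\psi|\le1$. Changing one count therefore changes $S(\theta)$ by at most $2^{s+1}/d$. Put $v=2^{s+1}(\varepsilon+\tau d^{-1/2})$.

Suppose first that $\varepsilon\le1/4$ and $2v\le c_0$, and let $\delta=2v/(c_0\sqrt\lambda)$. Apply Lemma 4 and McDiarmid's inequality to the uncontaminated table, and then allow for the $m$ replacements. Except with probability at most $2\exp(-\tau^2)$, the contaminated table satisfies

$$S(\gamma-\delta)\ge v,\qquad S(\gamma+\delta)\le-v .$$

Since $S$ is nonincreasing and $v>1/d$, the left endpoint of the bisection interval never exceeds $\gamma+\delta$, and the right endpoint never falls below $\gamma-\delta$. Hence $|\hat\gamma-\gamma|\le\delta+(\lambda d)^{-1/2}$, which gives (2.7).

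In the remaining case $\varepsilon+\tau d^{-1/2}$ is at least a positive constant. Then (2.7) follows from (A.5) and $|\hat\gamma-\tilde\gamma|\le C_*\lambda^{-1/2}$. Taking $\tau=2$ gives the upper bound on $\mathcal R$.

*Lower bound.* Put $u_i=x_i/r_i$ and

$$f_x=\tfrac12(u_1-u_2)^2\prod_{i\in J\setminus\{1,2\}}u_i .$$

Then $0\le f\le1/2$ and $f+z\in\mathcal A$. For $\Gamma>0$, the means $e_x=\lambda$ and $e'_x=\lambda\exp(\Gamma f_x)$ are both admissible, and their association parameters are $0$ and $-\Gamma$.

Suppose that the two Poisson tables can be coupled so that, with probability at least 1/2, they differ in at most $2m$ cells. Given either table, the adversary draws the other from the coupling. If they differ in $k\le2m$ cells, the adversary reports the table that agrees with the first on the first $\lfloor k/2\rfloor$ of these cells and with the second elsewhere. This requires at most $m$ replacements under either hypothesis, and the report is the same under both. Every estimator then errs by at least $\Gamma/2$ with probability at least 1/4 under one of them. So $\mathcal R\ge\Gamma/2$.

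The Hellinger affinity of two products of Poisson distributions is $\exp(-H/2)$, where $H=\sum(\sqrt{e'_x}-\sqrt{e_x})^2$. Their total variation distance is therefore at most $\sqrt H$. Moreover,

$$|\sqrt{e'_x}-\sqrt{e_x}|\le\sqrt\lambda\,\Gamma f_x\qquad\text{whenever }\Gamma f_x\le1 .$$

We use three values of $\Gamma$.

1. Let $\Gamma=(\lambda d)^{-1/2}$. Then $H\le1/4$, so the tables can be coupled to be identical with probability at least 1/2.

2. If $m\ge1$, let $\Gamma=\varepsilon/\sqrt\lambda$, and couple the cells optimally and independently. Each cell differs with probability at most $\varepsilon/2$. By Markov's inequality, more than $2m$ cells differ with probability at most 1/4.

3. If $\eta\le1/16$, let $\Gamma=1/(64\sqrt\lambda\,\eta^2)$, with the same kind of coupling. A cell with $|u_1-u_2|\le8\eta$ has $\sqrt\lambda\,\Gamma f_x\le1/2$, so its two counts agree with probability at least 1/2. For each $x_1$, the condition on $x_2$ defines a subinterval of $[1,r_2]$ of length at least $8\eta r_2\ge1$, which contains at least $4\eta r_2$ integers. The number of agreements thus has mean at least $2\eta d$, and its variance is at most its mean. By Chebyshev's inequality, it falls below $\eta d=d-2m$ with probability at most $2/(\eta d)\le1/2$.

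The largest of the resulting bounds is at least $C^{-1}(\varepsilon+d^{-1/2})\lambda^{-1/2}\eta^{-2}$. □

**Proof of Theorem 5:** We use the following consequence of the ellipsoid method (Grötschel, Lovász, and Schrijver 1988, section 4.3). Suppose that a convex body has known inscribed and circumscribed balls and a polynomial time approximate membership test. Then a convex function that can be approximated in polynomial time can be approximately minimized over the body in polynomial time.

The norm $\|A\|$ can be approximated in polynomial time from its definition, and

$$d^{-1}\max|A_x|\le\|A\|\le\max|A_x|.\tag{A.6}$$

The first inequality follows from Lemma 2(a), because discrete Fourier inversion writes the indicator of a cell as an average of tables $\chi(g)$ with $g\in\mathcal A$. By optimizing over the unit ball, we can approximate the dual norm $\sup\{|\langle AB\rangle|:\|A\|\le1\}$ in polynomial time. This gives an approximate membership test for $\mathcal K$.

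The family of uniform distributions has $\hat\mu(k)=0$ for $0<|k|\le r/2$. By (A.6), $\mathcal K$ contains a ball about that family, within the affine space $\sum_t\mu_x(t)=1$, whose radius is the reciprocal of a polynomial in $dM$. Hence the inner minimum in (2.3) can be approximated in polynomial time. It is a concave Lipschitz function of $\mu$, so the outer maximum can be approximated as well.

The least squares residuals, the candidates and the signs in (2.3) require only rational arithmetic. There are at most $d^2$ candidates and $d^4$ games. This proves the first assertion.

For $\hat\gamma$ there are $O(\log d)$ bisection steps. Each evaluates at most $d^2$ distributions (2.4), and each of these has at most $N+1$ support points. □
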